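# Removing the effect of unknown weak residual dependence in high-dimensional 1-factor copula models with curved links

Claude

*Autonomous unpublished manuscript*

**Abstract** In a $D$-dimensional Gaussian 1-factor model, weak residual dependence can shift the loadings by order $1/D$. This barrier is shown to disappear for 1-factor copula models whose links satisfy a curvature condition, as Gumbel, Student t and BB1 links do. The links are unknown members of a compact, possibly nonparametric, class of smooth positively dependent copulas. The margins are unknown, and the residual copula is unknown but does not vary with the latent variable. For every $k\ge2$, a rank-based estimator from a sample of size $N$ recovers smooth functionals of all links with error $O(\sqrt{\log D/N}+\rho_k^k)$. Here $\rho_k$ measures the fluctuation of averages of residuals, and is $O(D^{-1/2})$ for a Gaussian residual copula with bounded eigenvalues. If these eigenvalues are also bounded away from 0 and $N\ge D^{1+\gamma}$ for some $\gamma>0$, asymptotically exact confidence intervals for the latent variable are obtained without any sparsity assumption. In contrast, an error of order $1/D$ is unavoidable in nonparametric neighborhoods of Gaussian, Frank or Clayton links. For Gaussian links, no proxy can be studentized at rate $D^{-1/2}$ over the same residual copulas.

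## 1 Introduction

Factor copula models [16] describe the dependence of many variables through bivariate copulas that link them to latent variables. When the dimension $D$ is large, the latent variables can be estimated by proxies [11, 17]. Exact conditional independence is implausible in high dimensions, so Fan and Joe [12] allow weak residual dependence. They prove that the proxy remains consistent in a 1-factor copula model with known links. For the Gaussian 1-factor model, they prove that ignoring the residual dependence moves the loadings by $O(1/D)$, and they take this case as a guide to copula models.

Two questions remain. How accurately can the links be learned when the residual dependence is unknown? And can a standard error be attached to a proxy?

This article shows that the Gaussian model is an exceptional case for both questions. The setting is the 1-factor model of [12], in which the residual copula does not depend on the latent variable. The links are smooth and positively dependent. The answers depend on a curvature of the links.

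- With positive curvature, the error due to residual dependence can be reduced to any prescribed power of $1/D$, provided that averages of residuals fluctuate at order $D^{-1/2}$ in sufficiently high moments (Theorems 1 and 2).
- With positive curvature, an eighth-moment condition and $N\ge D^{1+\gamma}$, the variance of a proxy can be estimated consistently. For Gaussian residual copulas with eigenvalues bounded away from 0 and $\infty$, this gives asymptotically exact confidence intervals (Theorem 3).
- For strictly stochastically increasing links, the curvature vanishes exactly when the model is a location model after transformation of the margins. Near such models, under a mild tail condition, an error of order $1/D$ persists even with infinitely many observations. For Gaussian links, studentization at rate $D^{-1/2}$ is also impossible (Theorem 4).

The reason is geometric. At a given latent value, one direction of collective movement of the residuals cannot be distinguished from a change in the latent variable. In a location model this direction is always the same. With curved links it turns, so that what is hidden at one latent value can be measured at others.

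Quasi-likelihood theory for linear factor models with correlated errors is given in [1], and nonlinear high-dimensional factor models are studied in [8, 13, 18]. Standard errors for estimated factors under cross-sectional dependence are obtained in [2, 15] with further conditions on the error covariances. Higher-order bias corrections for panel data use a specified conditional likelihood [3] or stationarity along a known ordering [9]. We know of no earlier result that removes the effect of an unspecified residual copula to arbitrary order.

Several ideas used here have precedents. Non-normality or nonlinearity can identify a measurement error model without side information [14, 19, 20]; those results use Gaussian errors or errors with independent components. Expansions in a small error variance go back to [6] and are taken to higher order in [10]. Recovering moments from projections is the device of Cramér and Wold [7].

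Section 2 defines the model, and Section 3 defines the proxy and the curvature. Section 4 treats identification, Section 5 estimation of the links, and Section 6 confidence intervals. Section 7 has the lower bounds and Section 8 concludes. The proofs are in Section 9.

Cumulative distribution function is abbreviated as cdf. The letter $I$, with or without decorations, denotes a compact interval in $(0,1)$. The norm $\|\cdot\|_{n,I}$ is the supremum over $I^2$ of all partial derivatives of order at most $n$. Throughout, $D\ge2$.

## 2 The 1-factor copula model with residual dependence

**Definition 1.** (1-factor copula model with residual dependence). Let $C_1,\dots,C_D$ be bivariate linking copulas. Let $F_j(u|v)=\partial_vC_j(u,v)$ be the conditional cdf and $Q_j(\cdot|v)$ its inverse. Let $V\sim U(0,1)$, and let $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_D)$ have as its cdf a copula $C_{\rm res}$ and be independent of $V$. The model $M=(C_1,\dots,C_D,C_{\rm res})$ is

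$$U_j=Q_j(\varepsilon_j|V),\qquad j=1,\dots,D. \tag{1}$$

The observed vector $\boldsymbol X$ has unknown continuous margins, and $\boldsymbol U$ is its vector of probability integral transforms.

This is Definition 4 of [12], except that $C_{\rm res}$ need not have a density.

### 2.1 Linking copulas

Fix a smooth nondecreasing function $g$ with $g=0$ on $[0,1/4]$ and $g(1-u)=1-g(u)$. Smooth always means infinitely differentiable.

**Definition 2.** (Smooth link). A copula is a smooth link if:

- it is smooth with positive density on $(0,1)^2$;
- each $F(\cdot|v)$ maps $(0,1)$ onto $(0,1)$;
- $v\mapsto \mathrm E[g(U)|V=v]$ has a positive derivative on $(0,1)$.

The last derivative equals $-\int g'(u)\,\partial_vF(u|v)\,du$, so it is positive if $\partial_vF<0$. No bounds on derivatives are imposed at the boundary, so tail dependence is allowed.

**Assumption 1** The links belong to a given set $\mathcal C$ of smooth links that is compact under locally uniform convergence of all derivatives.

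The set $\mathcal C$ can be a finite union of parametric families with compact parameter sets. It can also be infinite-dimensional. By the Arzelà–Ascoli theorem, it suffices to prescribe on each compact set upper bounds for all derivatives, positive lower bounds for the two positive quantities in Definition 2, and bounds that keep $Q$ away from 0 and 1.

### 2.2 Residual dependence

**Definition 3.** (Strength of residual dependence). For an integer $k\ge2$,

$$\rho_k(M)=\sup_{\boldsymbol t\in[0,1]^D}\Big\|D^{-1}\sum_{j=1}^D\{1(\varepsilon_j\le t_j)-t_j\}\Big\|_{L^k}. \tag{2}$$

*Remark 1.* In both examples below, the average in (2) is sub-Gaussian with variance parameter $\lambda/(4D)$, so that

$$\rho_k\le\sqrt{k\lambda/D}\quad\text{for all }k\ge2. \tag{3}$$

- (Gaussian residual copula). Let $\lambda$ be the largest eigenvalue of the correlation matrix. By [5], $\mathrm E\prod_jh_j(\varepsilon_j)\le\prod_j\{\mathrm Eh_j(\varepsilon_j)^\lambda\}^{1/\lambda}$ for $h_j\ge0$. Now apply Hoeffding's lemma to each factor. Condition 1 of [12] implies that all eigenvalues are bounded away from 0 and $\infty$.
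- (1-truncated D-vine). Suppose the pair-copula densities are at least $c_0>0$. Each Doob martingale increment of the sum in (2) then has conditional range at most $\sum_{n\ge0}(1-c_0)^n=1/c_0$, so $\lambda=c_0^{-2}$.

## 3 The proxy and the curvature of the links

Define

$$T=D^{-1}\sum_jg(U_j),\qquad m(v)=\mathrm E(T|V=v),\qquad \widetilde V=G(T), \tag{4}$$

where $G$ is the cdf of $m(V)$, so that $G(m(v))=v$. The proxy $\widetilde V$ is a variant of the unweighted proxy of [17].

A *test function* is a smooth function on a cube $[0,1]^d$ whose derivative in each argument vanishes when that argument is outside some compact interval $I_0\subset(0,1)$. A family of test functions is *bounded* if one $I_0$ serves for all of them and their derivatives of each order $n\ge0$ are uniformly bounded.

An *array* is a vector $f=(f_1,\dots,f_D)$ of univariate test functions. It is *centered* if $\int_0^1 f_j=0$ for all $j$. Put

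$$L(f)=D^{-1}\sum_j\Big\{f_j(\varepsilon_j)-\int_0^1f_j\Big\}. \tag{5}$$

With the array $b_v=(g\circ Q_j(\cdot|v))_j$, the noise in $T$ is

$$Z=T-m(V)=L(b_V). \tag{6}$$

The effect on the residuals of a small error in the latent value is described by

$$a_j(e,v)=\partial_vF_j(u|v)\big|_{u=Q_j(e|v)},\qquad \ell_v(f)=D^{-1}\sum_j\int_0^1f_j'(e)\,a_j(e,v)\,de. \tag{7}$$

To first order, computing the residuals with $\widetilde V$ in place of $V$ changes $L(f)$ by $\ell_V(f)(\widetilde V-V)$. So the averages that can be observed at latent value $v$ are those with $\ell_v(f)=0$. The noise (6) is never among them, because $\ell_v(b_v)=-m'(v)\neq0$.

**Definition 4.** (Curvature). Let $B_I(v)$ be the $2\times2$ Gram matrix of $(a_j(\cdot,v))_j$ and $(\partial_va_j(\cdot,v))_j$ for the inner product $D^{-1}\sum_j\int_I f_jh_j\,de$. The curvature on $I$ is

$$\kappa_I(M)=\int_I\{\det B_I(v)\}^{1/2}\,dv. \tag{8}$$

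**Assumption 2** $\kappa_I(M)\ge\kappa$, for an interval $I$ and a constant $\kappa>0$ that do not depend on $D$.

**Definition 5.** (Location links). The links are location links if

$$F_j(u|v)=H_j\{y_j(u)-w(v)\},\qquad j=1,\dots,D. \tag{9}$$

Here $H_j$, $y_j$ and $w$ are smooth with positive derivatives, $H_j$ is a cdf on $\mathbb R$, and $w$ does not depend on $j$. Equivalently, $y_j(U_j)=w(V)+H_j^{-1}(\varepsilon_j)$.

**Proposition 1.** *(Curvature of common families).*

*(a) Suppose $\partial_vF_j<0$ for all $j$. Then $\kappa_I=0$ for all $I$ if and only if the links are location links.*

*(b) Positively dependent links that are all Gaussian, all Frank or all Clayton are smooth location links.*

*(c) Consider Gumbel copulas with parameter $\vartheta>1$, BB1 copulas with parameters $\theta>0$ and $\vartheta>1$, and Student t copulas with correlation in $(0,1)$. These are smooth links. Let all parameters range over compact sets. Then Assumption 2 holds if at least a fixed positive fraction of the links come from these families. It also holds if two of the families in (b) each supply at least a fixed positive fraction.*

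*Proof.* See Section 9.1.

The next result expresses a moment of any residual average through moments of observable averages.

**Proposition 2.** *(Reconstruction formula). Suppose Assumptions 1 and 2 hold. Fix $p\ge1$ and a bounded family. For each centered array $f$ with entries in this family, there are weights $w_s(v)$ and centered arrays $f^s_v=(f_j^s(\cdot,v))_j$, $s=0,\dots,p$, such that $\ell_v(f_v^s)=0$ for all $v$ and*

$$P(f)=\sum_{s=0}^p\int_0^1w_s(v)\,P(f_v^s)\,dv \tag{10}$$

*whenever $P(f)$ is a $p$-linear form evaluated at $(f,\dots,f)$.*

*The functions $w_s(v)$ and $f_j^s(e,v)$ are computed from $f$ and the links. They vanish for $v$ outside a compact subinterval of $(0,1)$ and lie in bounded families. This subinterval and these families depend only on $\mathcal C,I,\kappa,p$ and the given family.*

*Proof.* See Section 9.2.

## 4 Identification of the links to every order

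Models are compared through the joint laws of $T$ and $k+1$ of the variables. With $\mathrm E$ and $\mathrm E^*$ denoting expectation under $M$ and $M^*$, let

$$\omega_k(M,M^*)=\max_{J\in\{1,\dots,D\}^{k+1}}\ \sup_{\boldsymbol n\in\mathbb Z^{k+2}}\frac{\big|\mathrm Ee^{\mathrm i\boldsymbol n\cdot(\boldsymbol U_J,T)}-\mathrm E^*e^{\mathrm i\boldsymbol n\cdot(\boldsymbol U_J,T)}\big|}{1+\|\boldsymbol n\|_1}. \tag{11}$$

This distance does not involve the latent variable.

**Theorem 1.** *(Stability of curved links under unknown residual dependence). Fix $k\ge2$. Let $M$ and $M^*$ satisfy Assumption 1, and let $M$ satisfy Assumption 2. Put*

$$x=\omega_k(M,M^*)+\rho_k(M)^k+\rho_k(M^*)^k.$$

*Fix bounded families of test functions $\varphi$ and $h$, an interval $I'$, an order $n$, and $\gamma\in(0,1)$. There is a constant $A$, not depending on $D$ or on the two models, such that for all $j,l$ and all $\varphi,h$ in these families:*

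*(a) $|\mathrm E\varphi(U_j,U_l,V)-\mathrm E^*\varphi(U_j,U_l,V)|\le Ax$;*

*(b) $\|C_j-C_j^*\|_{n,I'}\le Ax^{1-\gamma}$;*

*(c) $|\mathrm Eh(\varepsilon_j,\varepsilon_l)-\mathrm E^*h(\varepsilon_j,\varepsilon_l)|\le Ax^{1-\gamma}$.*

*Proof.* See Section 9.3.

*Remark 2.* Suppose the two models give the same law of $\boldsymbol U$ and satisfy (3) with $\lambda\le D^{1-a}$ for some $a>0$. Since $k$ is arbitrary, their links differ on compact sets by less than every power of $1/D$. Thus the total residual dependence per variable, which is bounded in [12], may grow almost linearly in $D$.

## 5 Estimation of the links from ranks

Let $\boldsymbol X_1,\dots,\boldsymbol X_N$ be a random sample. Let $\widehat U_{ij}$ be the rank of $X_{ij}$ within column $j$, divided by $N$. Let $\widehat P$ be the empirical law of the vectors $\widehat{\boldsymbol U}_i$. The distance (11) is also defined between $\widehat P$ and a model.

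Let $\widehat M$ be a model that minimizes, to within $N^{-1/2}$, the criterion

$$\omega_k(\widehat P,M')+\rho_k(M')^k$$

over all models $M'$ with links in $\mathcal C$. The estimator does not use $\kappa$, $I$ or a bound on the residual dependence.

**Theorem 2.** *(Rate of convergence with unknown links, margins and residual copula). Under Assumptions 1 and 2, fix $k\ge2$ and put*

$$x_N=\sqrt{\log D/N}+\rho_k(M)^k.$$

*Take $M^*=\widehat M$ in Theorem 1, and maximize each left side over the indices and the test functions. The expected maximum is $O(x_N)$ in (a), and $O(x_N^{1-\gamma})$ in (b) and (c). The constants do not depend on $N$, $D$ or $M$.*

*Proof.* See Section 9.4.

*Remark 3.* Suppose (3) holds with $\lambda\le D^{1-a}$, and $D\ge N^b$, where $a,b>0$ are arbitrarily small. Any $k\ge\max\{2,1/(ab)\}$ gives $x_N=O(\sqrt{\log D/N})$. This is the usual rate for sample averages when $V$ is observed. By comparison, an error of order $1/D$ is negligible relative to $N^{-1/2}$ only if $D\gg\sqrt N$.

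## 6 Confidence intervals for the latent variable

Let $\boldsymbol X_0$ be the observation whose latent value $V_0$ is wanted. Suppose two further independent samples of size $N$ are available. The steps are the following.

1. From the first sample, compute the empirical margins and the estimator $\widehat M$ with $k=2$. Hats denote quantities computed from these.
2. For $\boldsymbol X_0$ and each observation $i$ of the second sample, apply the estimated margins to get $\widehat U_{ij}$. Put $\widehat V_i=\widehat G\{D^{-1}\sum_jg(\widehat U_{ij})\}$ and $\widehat\varepsilon_{ij}=\widehat F_j(\widehat U_{ij}|\widehat V_i)$.
3. Apply Proposition 2 to $\widehat M$, with $p=2$, curvature bound $\kappa/2$, and $f$ the centered version of $\widehat b_{\widehat V_0}$.
4. Compute

$$\widehat\sigma^2=\frac1{N\,\widehat m'(\widehat V_0)^2}\sum_{i=1}^N\sum_{s=0}^2w_s(\widehat V_i)\Big\{D^{-1}\sum_jf_j^s(\widehat\varepsilon_{ij},\widehat V_i)\Big\}^2. \tag{12}$$

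Terms with zero weight are omitted. Set $\widehat\sigma^2=D^{-2}$ if (12) is smaller than this, if $\widehat V_0\notin I$, or if $\kappa_I(\widehat M)<\kappa/2$.

**Theorem 3.** *(Standard error of the proxy). Let $D\to\infty$ under Assumptions 1 and 2, with $\rho_8=O(D^{-1/2})$ and $N\ge D^{1+\gamma}$ for some $\gamma>0$. Fix $v$ in the interior of $I$ and let $\sigma^2(v)=\mathrm{Var}\,L(b_v)/m'(v)^2$. The following hold conditionally on $V_0=v$.*

*(a) With $L$ evaluated at the residuals of $\boldsymbol X_0$,*

$$\widehat V_0-v=L(b_v)/m'(v)+o_p(D^{-1/2}),\qquad\widehat\sigma^2=\sigma^2(v)+o_p(D^{-1}).$$

*(b) If $C_{\rm res}$ is Gaussian with eigenvalues bounded away from 0 and $\infty$, then $\widehat\sigma=O_p(D^{-1/2})$ and $(\widehat V_0-v)/\widehat\sigma\to_d\mathcal N(0,1)$.*

*Proof.* See Section 9.5.

Part (b) covers every residual copula satisfying Condition 1 of [12]. The residual correlation matrix may be dense, and it is never estimated in step 4.

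## 7 Lower bounds for location links

**Theorem 4.** *(The order $1/D$ near location links).*

*(a) Let $W$ have a smooth positive density on an open interval. Let $\mathcal H$ be a set of cdfs with positive densities on $\mathbb R$. Suppose $\mathcal H$ is compact under locally uniform convergence of all derivatives, and its derivatives of each order are uniformly bounded on $\mathbb R$. There are a class $\mathcal C$ as in Assumption 1 and $c>0$ with the following property.*

*For all $H_1,\dots,H_D\in\mathcal H$, $k\ge2$ and $2\sqrt{k/D}\le\rho\le1$, there are two models with links in $\mathcal C$, with $\rho_k\le\rho$, and with the same law of $\boldsymbol U$, such that*

$$|C_j(\tfrac12,\tfrac12)-C_j^*(\tfrac12,\tfrac12)|\ge c\rho^2\quad\text{for all }j.$$

*As $\rho\to0$, the links of both models tend to the location links determined by $W$ and the $H_j$.*

*(b) For each $D$ there are two Gaussian 1-factor models with the same law of $\boldsymbol U$, whose residual correlation matrices have eigenvalues in $[1/2,2]$, and whose loadings differ by at least $1/(5D)$. Whatever the sample sizes, no statistics $\widehat V_0$ and $0<\widehat\sigma=O_p(D^{-1/2})$ satisfy $(\widehat V_0-V_0)/\widehat\sigma\to_d\mathcal N(0,1)$ under both sequences of models.*

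*Proof.* See Section 9.6.

The hypotheses of (a) hold for each family in Proposition 1(b) with a compact parameter set. The perturbed links may leave that parametric family. Part (b) shows that the rate in Theorem 4 of [12] cannot be improved by any estimator.

*Remark 4.* The order $1/D$ has a matching upper bound. Suppose two models satisfy Assumption 1 and

$$\max_j\sum_l\sup_{s,t}|\Pr(\varepsilon_j\le s,\varepsilon_l\le t)-st|=O(1).$$

Then, without any curvature, $\mathrm E\varphi(U_j,V)-\mathrm E^*\varphi(U_j,V)=O(\omega_2+1/D)$ on bounded families. This is verified at the end of Section 9.3.

## 8 Conclusion

For smooth curved links and a residual copula that does not vary with the latent variable, weak residual dependence can be separated from the factor to every polynomial order. Under the conditions of Theorem 3, its effect on the accuracy of a proxy can also be estimated. Neither is possible in the Gaussian model. The results apply within each group of an oblique factor copula model, because each group satisfies Definition 1.

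The results have several limits. The independence of $\boldsymbol\varepsilon$ and $V$ is essential to the argument. The bounds do not cover tail dependence coefficients, and their constants depend on $k$ and $\kappa$. Theorem 2 establishes a statistical rate, not a fast algorithm. Bi-factor models and the quasi-likelihood estimator itself are not analyzed.

## 9 Proofs

Assumption 1 has the following consequences on compact sets, uniformly over $\mathcal C$ and $D$.

- All derivatives of $C_j$ and $Q_j$ are bounded.
- The densities and $m'$ are bounded below.
- $F_j$ and $Q_j$ stay away from 0 and 1.

Hence, for $v$ in a compact interval, composition with $F_j(\cdot|v)$ or $Q_j(\cdot|v)$ maps bounded families to bounded families.

### 9.1 Proof of Proposition 1

(a) Under (9), $a_j(e,v)=-w'(v)H_j'(H_j^{-1}(e))$, so $\det B_I=0$.

Conversely, suppose $\kappa_I=0$ for all $I$. Since $a_j<0$, the function $\partial_v\log\{-a_j(e,v)\}$ does not depend on $(j,e)$. Therefore $a_j(e,v)=-w'(v)/K_j'(e)$ for smooth functions $w$ and $K_j$ with positive derivatives. This says $\partial_vK_j(F_j(u|v))=-w'(v)$, so

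$$K_j(F_j(u|v))=y_j(u)-w(v).$$

The range of $K_j$ is then invariant under a nonzero shift, so it is $\mathbb R$. Take $H_j=K_j^{-1}$.

(b) Direct calculation gives (9) with the following functions.

| Family | $w(v)$ | $H(z)$ |
|---|---|---|
| Gaussian, correlation $\alpha$ | $\Phi^{-1}(v)$ | $\Phi(\alpha z/\sqrt{1-\alpha^2})$ |
| Frank, parameter $\theta$ | $v$ | $(1+e^{-\theta z})^{-1}$ |
| Clayton, parameter $\theta$ | $\log v$ | $(1+e^{-\theta z})^{-1-1/\theta}$ |

(c) *Gumbel and BB1 links.* The Archimedean generators are $\Psi(t)=\exp(-t^{1/\vartheta})$ and $\Psi(t)=(1+t^{1/\vartheta})^{-1/\theta}$. With $r=-\Psi''/\Psi'$, the function $t\,r(t)$ equals, respectively,

$$1-\frac1\vartheta+\frac{t^{1/\vartheta}}\vartheta,\qquad1-\frac1\vartheta+\frac{(1+1/\theta)\,t^{1/\vartheta}}{\vartheta(1+t^{1/\vartheta})}.$$

Thus $r'<0$, $r(0+)=\infty$, $r(\infty)=0$, and $t\,r(t)$ is not constant.

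Put $s=\Psi^{-1}(u)$ and $t=\Psi^{-1}(v)$. Then $e=F(u|v)=\Psi'(s+t)/\Psi'(t)$ and

$$a(e,v)=t'(v)\,e\,\{r(t)-r(s+t)\}<0.$$

As $e\to0$, $a/e\to t'(v)r(t)$. As $e\to1$, $a/(1-e)\to-t'(v)r'(t)/r(t)$. For a location link, the ratio $(1/r)'(t)$ of these limits would be constant. Since $r(0+)=\infty$, this would make $t\,r(t)$ constant. By (a), each such link on its own has $\kappa_I>0$ for some $I$.

*Student t links.* Let $T_\nu$ be the t cdf and $\alpha$ the correlation. Put $y=T_\nu^{-1}(v)$, $z=T_{\nu+1}^{-1}(e)$ and $\varsigma(y)^2=(1-\alpha^2)(\nu+y^2)/(\nu+1)$. Then $T_\nu^{-1}(Q(e|v))=\alpha y+\varsigma(y)z$, and

$$a(e,v)=-y'(v)\,T_{\nu+1}'(z)\,\{\alpha+\varsigma'(y)z\}/\varsigma(y).$$

Since $\varsigma''>0$, the functions $a$ and $\partial_va$ are linearly independent.

To check Definition 2, let $Y=T_\nu^{-1}(U)$ and $\dot g=(g\circ T_\nu)'$, an even nonnegative function. The derivative of $\mathrm E[g(U)|V=v]$ with respect to $y$ is

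$$\mathrm E[\dot g(Y)(\alpha\nu+yY)\mid V=v]/(\nu+y^2).$$

This is positive, because the conditional density of $Y$ is symmetric and unimodal about $\alpha y$.

*Collections of links.* By compactness, one interval $I$ gives a common positive lower bound for the curvatures of the individual Gumbel, BB1 and t links. The function $\sqrt{\det}$ is concave on positive semidefinite $2\times2$ matrices. So $\kappa_I(M)$ is at least the average of the individual curvatures.

Finally, for the families in (b), $\partial_va_j=(w''/w')a_j$. If two of them each supply a fixed positive fraction, Lagrange's identity gives

$$\det B_I\ge c\,(w_1''/w_1'-w_2''/w_2')^2\quad\text{on }I,$$

with $c>0$. The three functions $w''/w'$ are analytic and distinct, so Assumption 2 holds. □

### 9.2 Proof of Proposition 2

Choose $v_0\in I$ with $\det B_I(v_0)\ge\kappa^2$, and write $\dot\ell=\partial_v\ell_v|_{v=v_0}$. Fix a smooth function $\chi\ge1_I$ with compact support in $(0,1)$. The Gram matrix computed with weight $\chi$ is bounded and dominates $B_I(v_0)$, so its inverse is bounded.

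Take centered antiderivatives of suitable linear combinations of $(\chi a_j(\cdot,v_0))_j$ and $(\chi\,\partial_va_j(\cdot,v_0))_j$. This gives arrays $d^0,d^1$ in a bounded family with

$$\ell_{v_0}(d^0)=1,\quad\dot\ell(d^0)=0,\quad\ell_{v_0}(d^1)=0,\quad\dot\ell(d^1)=1.$$

For $s=0,\dots,p$, put

$$z_s=s+1-\dot\ell(f),\qquad t_s(v)=-\ell_v(f+z_sd^1)/\ell_v(d^0).$$

Then $t_s'(v_0)=-(s+1)$. All derivatives in $v$ are uniformly bounded near $v_0$. So there is a uniform $\tau>0$ such that $\ell_v(d^0)\ge1/2$ and $t_s'(v)\le-1/2$ for $|v-v_0|\le2\tau$.

Let $\zeta$ be a smooth cutoff, equal to 1 for $|v-v_0|\le\tau$ and to 0 for $|v-v_0|\ge2\tau$. Define

$$f_v^s=\zeta(v)\{f+z_sd^1+t_s(v)d^0\}.$$

These arrays are centered and satisfy $\ell_v(f_v^s)=0$.

The image of $[v_0-\tau,v_0+\tau]$ under $t_s$ contains the interval of length $\tau$ centered at $t_s(v_0)$. Choose a smooth $K_s$ supported there such that $\int K_s\pi=\pi(0)$ for all polynomials $\pi$ of degree at most $p$. One can take a translate of a fixed bump function times a polynomial. The coefficients are bounded because $t_s(v_0)$ is bounded.

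The nodes $z_s$ are bounded and have unit spacing. So there are bounded Lagrange weights $c_s$ with $\sum_sc_s\pi(z_s)=\pi(0)$. Put

$$w_s(v)=c_sK_s(t_s(v))\,|t_s'(v)|\quad\text{for }|v-v_0|\le\tau,$$

and $w_s=0$ elsewhere.

On every affine line, $P$ is a polynomial of degree at most $p$. The right side of (10) therefore equals $\sum_sc_sP(f+z_sd^1)=P(f)$. □

### 9.3 Proof of Theorem 1

Constants in $O(\cdot)$ may depend on $\mathcal C,k,I,\kappa$ and on the bounded families, intervals and exponents in use. They never depend on $D$, the indices or the models. All quantities to be estimated are $O(1)$, so $x$ may be assumed smaller than any such constant. Stars denote quantities for $M^*$. Let $\rho=\max\{\rho_k(M),\rho_k(M^*)\}$, so that $\rho\le x^{1/k}$.

**Preliminary bounds.** A continuous nondecreasing function with values in $[0,1]$ is a mixture of indicators of half-lines. Minkowski's inequality and the Jordan decomposition give, in both models,

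$$\|L(f)\|_{L^k}\le2\rho\max_j\int|f_j'|,\qquad\mathrm E(|Z|^k\mid V)\le\rho^k. \tag{13}$$

At an integer frequency $n$, the characteristic functions of $m(V)$ and $m^*(V)$ differ by at most $(1+|n|)(x+2\rho)$. These variables lie in $[0,1]$, so by compactness their Lévy distance tends to 0 uniformly as $x\to0$. The functions $G$ are equicontinuous, since $m'$ is bounded below on compact sets. Hence

$$\sup_t|G(t)-G^*(t)|\to0\quad\text{uniformly as }x\to0. \tag{14}$$

**Residual moments.** For a pair $S$ of indices, a bivariate test function $h$ and arrays $f^1,\dots,f^q$, put

$$\mu_q(h;f^1,\dots,f^q)=\mathrm E\{h(\boldsymbol\varepsilon_S)L(f^1)\cdots L(f^q)\},\qquad\Delta_q=\mu_q-\mu_q^*.$$

By (13) and Hölder's inequality, $\mu_q$ and $\mu_q^*$ are $O(\rho^{\min(q,k)})$ on bounded families.

**Expansion of observable moments.** Let $0\le p<k$. Take $\varphi(u,u',v)$ and $\psi_1(u,v),\dots,\psi_D(u,v)$ from bounded families with interval $I_0\supset[1/4,3/4]$. If $p\ge1$, require them to vanish for $v\notin I_0$. If $p=0$, the $\psi_j$ are not used. Consider the statistic

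$$\varphi(\boldsymbol U_S,G(T))\,R^p,\qquad R=D^{-1}\sum_j\psi_j(U_j,G(T)).$$

The same statistic, with the function $G$ of model $M$, is used in both models.

The functions $\varphi(\cdot,G(t))$ and $\psi_j(\cdot,G(t))$ have bounded derivatives of every order for $t\in\mathbb R$. Taylor's formula at $t=m(V)$ gives

$$\varphi(\boldsymbol U_S,G(T))=\sum_{\nu=0}^{k-1}h_\nu(\boldsymbol\varepsilon_S,V)Z^\nu+O(|Z|^k), \tag{15}$$

$$R=\sum_{\nu=0}^{k-1}\{r_\nu(V)+L(\psi_V^\nu)\}Z^\nu+O(|Z|^k). \tag{16}$$

Here $Q_S$ acts coordinatewise, and

$$h_\nu(\boldsymbol e,v)=\frac{\partial_t^\nu\varphi(Q_S(\boldsymbol e|v),G(t))}{\nu!}\bigg|_{t=m(v)},\qquad\psi_j^\nu(e,v)=\frac{\partial_t^\nu\psi_j(Q_j(e|v),G(t))}{\nu!}\bigg|_{t=m(v)}.$$

Also $\psi_v^\nu=(\psi_j^\nu(\cdot,v))_j$ and $r_\nu(v)=D^{-1}\sum_j\int\psi_j^\nu(e,v)\,de$. Under $M^*$ the same formulas hold with $Q_j^*$ and $m^*$, while $G$ is unchanged.

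Multiply out the statistic and group the terms by their number $q$ of factors $L(\cdot)$, counting $Z=L(b_V)$ as one factor. Let $\Lambda_0$ be the expectation of the term with $q=0$.

Since $\boldsymbol\varepsilon$ is independent of $V$, the terms with a given $q\ge1$ have an expectation of the form $\Lambda_q(\mu_q)$. This is a finite sum of integrals over $v$ of $\mu_q$, evaluated at the coefficient functions and multiplied by products of the $r_\nu(v)$. The map $\Lambda_q$ is linear, and it depends on the model only through the links.

Lemma 1 below shows that, for a suitable $I'$ and $\delta=\max_j\|C_j-C_j^*\|_{2,I'}$,

$$\Lambda_0-\Lambda_0^*+\sum_{q=1}^{k-1}\Lambda_q(\Delta_q)=O(x+\delta\rho). \tag{17}$$

Let $\mathrm H(\alpha)$ be the statement that $\max_j\|C_j-C_j^*\|_{n,I'}=O(x^\alpha)$ for every $n$ and $I'$. The proof has three steps.

**Step A: from the links to the residual moments.** Suppose $\mathrm H(\alpha)$ holds with $\alpha>0$, and put

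$$\beta=\min(1,\ \alpha+1/k,\ 2\alpha).$$

We show, by downward induction on $p=k-1,\dots,1$, that $\Delta_p=O(x^\beta)$ on every bounded family.

By polarization it suffices to treat $P(f)=\Delta_p(h;f,\dots,f)$ with $f$ centered. If $p=1$, we may also assume $\mathrm E^*h(\boldsymbol\varepsilon_S)=0$, because $L(f)$ has mean 0 in both models.

Take $w_s$ and $f^s$ from Proposition 2. For each $s$, use the test functions

$$\varphi(\boldsymbol u,v)=w_s(v)\,h(F_S(\boldsymbol u|v)),\qquad\psi_j(u,v)=f_j^s(F_j(u|v),v).$$

Then $h_0=w_sh$ and $\psi_v^0=f_v^s$. Centering gives $r_0=0$. Moreover,

$$m'(v)\,r_1(v)=\ell_v(f_v^s)+D^{-1}\sum_j\partial_v\int_0^1f_j^s(e,v)\,de=0.$$

So, apart from $L(f_V^s)$, every term of the sum in (16) has at least two factors. It follows that $\Lambda_q=0$ for $q<p$, and

$$\Lambda_p(\Delta_p)=\int w_s(v)P(f_v^s)\,dv.$$

The terms of (17) with $q>p$ are $O(x^\beta)$ by induction.

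It remains to bound

$$\Lambda_0^*=\int\mathrm E^*\{h_0^*(\boldsymbol\varepsilon_S,v)\}\,r_0^*(v)^p\,dv.$$

By Lemma 1, $r_0^*=O(x^\alpha)$. If $p=1$, the same lemma and the centering of $h$ give $\mathrm E^*h_0^*=O(x^\alpha)$. In either case $\Lambda_0^*=O(x^{2\alpha})$.

Now (17) gives $\int w_s(v)P(f_v^s)\,dv=O(x^\beta)$. Summing over $s$ and using (10) gives $P(f)=O(x^\beta)$.

**Step B: from the residual moments to the links.** Apply (17) with $p=0$. By Step A, $\Lambda_0-\Lambda_0^*=O(x^\beta)$ on every bounded family. Lemma 2 below then gives (a) with $x^\beta$ in place of $x$, and $\mathrm H(\alpha')$ for all $\alpha'<\beta$.

**Step C: iteration.** The bounds $\Delta_q=O(\rho)$ and $\delta=O(1)$ always hold. With $p=0$ in (17), they give $\Lambda_0-\Lambda_0^*=O(x^{1/k})$. By Lemma 2, $\mathrm H(\alpha)$ holds for all $\alpha<1/k$.

Let $\bar\alpha>0$ be the supremum of the $\alpha<1$ for which $\mathrm H(\alpha)$ holds. Steps A and B imply

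$$\bar\alpha\ge\min(1,\bar\alpha+1/k,2\bar\alpha).$$

Hence $\bar\alpha=1$, which is (b). Taking $1-1/k<\alpha<1$ in Steps A and B gives $\beta=1$, which is (a).

For (c), apply (a) to $\varphi(\boldsymbol u,v)=w(v)h(F_S(\boldsymbol u|v))$, where $w$ is a fixed smooth density with compact support in $(0,1)$. The expectation under $M$ is $\mathrm Eh(\boldsymbol\varepsilon_S)$. By (b), the expectation under $M^*$ is $\mathrm E^*h(\boldsymbol\varepsilon_S)+O(x^{1-\gamma})$. □

**Lemma 1.** *Let $I'$ contain $I_0$ in its interior, and let $x$ be small enough. Except for $h_0$ and $h_0^*$ when $p=0$, the coefficients $h_\nu,\psi_j^\nu$ and their starred versions vanish for $v\notin I'$.*

*For $v\in I'$, these coefficients and $b_v,b_v^*$, as functions of the residual arguments, lie in bounded families. Corresponding functions of the two models differ by $O(\delta)$, and so do their first derivatives in these arguments. Relation (17) holds.*

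*Proof.* The coefficients in question vanish unless $m(v)\in m(I_0)$, or $m^*(v)\in m(I_0)$ in the starred case. By (14), this forces $v\in I'$. Boundedness follows from the facts at the start of Section 9.

For the differences, we may assume $\delta$ is small. On $I'$, $m-m^*=O(\delta)$, since

$$m(v)=1-D^{-1}\sum_j\int g'(u)F_j(u|v)\,du.$$

On $I'^2$, the functions $F_j-F_j^*$ and $\partial_uF_j-\partial_uF_j^*$ are $O(\delta)$, and the densities are Lipschitz and bounded below. Therefore the nearest points of $I_0$ to $Q_j(e|v)$ and to $Q_j^*(e|v)$ differ by $O(\delta)$. Wherever either quantile lies in $I_0$, also $\partial_eQ_j-\partial_eQ_j^*=O(\delta)$. The test functions are constant in $u$ on each side of $I_0$, so the stated bounds follow.

Terms with at least $k$ factors, and the remainders in (15) and (16), have expectation $O(\rho^k)$. Thus the expectations of the statistic in the two models are

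$$\Lambda_0+\sum_{q=1}^{k-1}\Lambda_q(\mu_q)+O(\rho^k),\qquad\Lambda_0^*+\sum_{q=1}^{k-1}\Lambda_q^*(\mu_q^*)+O(\rho^k).$$

Replace the coefficients one at a time and use (13). This gives $(\Lambda_q-\Lambda_q^*)(\mu_q^*)=O(\delta\rho^q)$.

Finally, expanding $R^p$ writes the statistic as an average of functions of $T$ and at most $p+2\le k+1$ of the $U_j$. These functions have uniformly bounded derivatives. Extend them as constants in the $u$ arguments, and multiply by a fixed cutoff that equals 1 on the unit cube, to obtain smooth $2\pi$-periodic functions. Their Fourier coefficients, weighted by $1+\|\boldsymbol n\|_1$, have uniformly bounded absolute sums. So the two expectations differ by $O(\omega_k)$, and (17) follows. □

**Lemma 2.** *Let $z\ge x$ depend on the pair of models. Suppose that, with $p=0$, $\Lambda_0-\Lambda_0^*=O(z)$ on every bounded family. Then on every bounded family, and for all $n$, $I'$ and $\gamma\in(0,1)$,*

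$$\mathrm E\varphi(\boldsymbol U_S,V)-\mathrm E^*\varphi(\boldsymbol U_S,V)=O(z),\qquad\max_j\|C_j-C_j^*\|_{n,I'}=O(z^{1-\gamma}).$$

*The same holds if $S$ is a single index in both the hypothesis and the conclusion.*

*Proof.* We may assume $z$ is small. We have

$$\Lambda_0=\mathrm E\varphi(\boldsymbol U_S,V),\qquad\Lambda_0^*=\mathrm E^*\varphi(\boldsymbol U_S,G(m^*(V))).$$

Put $y(v)=v-G^*(m(v))$. By (14), on any given compact interval $y$ is small and has bounded derivatives.

First let $\varphi$ depend only on $v$. Integration by parts gives $\Lambda_0-\Lambda_0^*=-\int\varphi'y$. Hence $\int\eta y=O(z)$ for every bounded family of functions $\eta$ with compact support in $(0,1)$. By Lemma 3, $y=O(z^{1/2})$ on compact intervals.

For general $\varphi$, put $t=m^*(V)$, so that $V=G^*(t)$. Let $I_1$ contain $I_0$ in its interior. By (14), $\varphi(\boldsymbol U_S,G(t))-\varphi(\boldsymbol U_S,G^*(t))$ vanishes unless $t\in m(I_1)$. Taylor's formula and the substitution $t=m(v)$ give

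$$\Lambda_0^*-\mathrm E^*\varphi(\boldsymbol U_S,V)=\int_{I_1}\eta y+O\big(\sup_{I_1}y^2\big),$$

where, with $v^*=v-y(v)$,

$$\eta(v)=\{1-y'(v)\}\,\mathrm E^*\big[(\partial_v\varphi)(Q_S^*(\boldsymbol\varepsilon_S|v^*),v^*)\big].$$

These functions $\eta$ are supported in $I_1$ and form a bounded family. So the last difference is $O(z)$, which proves the first claim.

For smooth $\eta$ with compact support in $(0,1)^2$, apply this claim to $\varphi(u,v)=\int_u^1\int_v^1\eta$. It gives $\iint\eta\,(C_j-C_j^*)=O(z)$. Lemma 3 gives the second claim. □

**Lemma 3.** *Consider a collection of pairs $(y,z)$, where $z\in(0,1]$ and the functions $y$ on $I^d$ have uniformly bounded derivatives of each order. Suppose $\int\eta y=O(z)$ for every bounded family of functions $\eta$ supported in $I^d$. Then, on compact subsets of the interior, each derivative of $y$ is $O(z^{1-\gamma})$ for every $\gamma\in(0,1)$.*

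*Proof.* There is an integer $n_0$ such that $|\int\eta y|\le n_0z\|\eta\|_{C^{n_0}}$ for all $\eta$ and all pairs. Otherwise, for each $n$ there would be an $\eta_n$ with $\|\eta_n\|_{C^n}=1$ and $|\int\eta_ny|>nz$ for some pair. The $\eta_n$ would form a bounded family, contradicting the hypothesis.

Let $\chi$ be a smooth cutoff supported in $I^d$ and equal to 1 near the compact subset. The Fourier coefficients of $\chi y$ are $O\{z(1+\|\boldsymbol n\|_1)^{n_0}\}$. By the derivative bounds, they also decay faster than every power of $\|\boldsymbol n\|_1$, uniformly. A weighted geometric mean bounds them by $O\{z^{1-\gamma}(1+\|\boldsymbol n\|_1)^{-K}\}$ for every $K$. Now sum the differentiated Fourier series. □

*Verification of Remark 4.* The condition gives $\rho_2^2=O(1/D)$. For a single index $S=j$, Hoeffding's covariance formula gives $\mu_1,\mu_1^*=O(1/D)$ on bounded families. The two expansions in the proof of Lemma 1, with $k=2$ and $p=0$, then give $\Lambda_0-\Lambda_0^*=O(\omega_2+1/D)$. Apply Lemma 2 with $z=x+1/D$. Neither lemma uses Assumption 2. □

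### 9.4 Proof of Theorem 2

The set of models is separable for the pseudometric $\omega_k(M,M')+|\rho_k(M)^k-\rho_k(M')^k|$. So $\widehat M$ can be chosen measurably from a countable dense subset.

Let $P_N$ be the empirical law of the unobserved vectors $\boldsymbol U_i$. Hoeffding's inequality and a union bound give

$$\Pr\{\omega_k(P_N,M)>y\}\le4D^{k+1}\sum_{\boldsymbol n\in\mathbb Z^{k+2}}\exp\{-Ny^2(1+\|\boldsymbol n\|_1)^2/4\}.$$

Hence $\mathrm E\,\omega_k(P_N,M)=O(\sqrt{\log D/N})$.

The weighted functions in (11) are uniformly Lipschitz in $\boldsymbol U$ for the maximum norm. So

$$\omega_k(\widehat P,P_N)=O\big(\max_{i,j}|\widehat U_{ij}-U_{ij}|\big).$$

By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, this also has expectation $O(\sqrt{\log D/N})$.

The definition of $\widehat M$ and the triangle inequality give

$$\omega_k(M,\widehat M)+\rho_k(\widehat M)^k\le2\omega_k(\widehat P,M)+\rho_k(M)^k+N^{-1/2}.$$

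Thus the quantity $x$ of Theorem 1 has expectation $O(x_N)$. Theorem 1 and Jensen's inequality finish the proof. □

### 9.5 Proof of Theorem 3

(a) Let $\delta=D^{-1/2-c}$ with $0<c<\min(\gamma,1)/2$. By Theorem 2 and its proof, the following hold with probability tending to 1.

- The estimated margins are uniformly within $\delta$ of the true margins.
- $\max_j\|\widehat C_j-C_j\|_{3,I'}\le\delta$, for any fixed $I'$.
- $\kappa_I(\widehat M)\ge\kappa/2$, and $x$ is small enough for Lemma 1.

On this event, Taylor's formula gives

$$\widehat V_0-v=Z/m'(v)+O(\delta+Z^2),\qquad Z=L(b_v).$$

This proves the first claim. In particular, $\widehat V_0\in I$ with probability tending to 1.

Condition on the first sample and on $\boldsymbol X_0$. Then $f$, $w_s$ and $f^s$ are fixed and lie in nonrandom bounded families. Let $\widehat R_s$ be the expression in braces in (12), for one observation of the second sample.

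Use (15), (16) and Lemma 1 with $k=2$, with $\widehat M$ in the role of $M$ and the true model in the role of $M^*$. As in Step A, $r_0=r_1=0$. Estimating the margins adds an error $O(\delta)$. Since (13) also holds with the exponent 8,

$$\|\widehat R_s-L(f_V^s)\|_{L^4}=O(\delta+D^{-1}),\qquad\|w_s(\widehat V)-w_s(V)\|_{L^4}=O(D^{-1/2}).$$

Also $\|L(f_V^s)\|_{L^4}=O(D^{-1/2})$. So replacing $w_s(\widehat V)\widehat R_s^2$ by $w_s(V)L(f_V^s)^2$ causes an error of order $o(D^{-1})$ in $L^1$.

The variables $\sum_sw_s(V)L(f_V^s)^2$ are independent and identically distributed across the second sample, with variance $O(D^{-2})$. By (10), applied to the quadratic form $P(f)=\mathrm EL(f)^2$, their mean is exactly $\mathrm{Var}\,L(f)$. Their average is therefore $\mathrm{Var}\,L(f)+o_p(D^{-1})$.

Finally, the derivatives of the entries of $f-b_v$ tend to 0 uniformly in probability, and $\widehat m'(\widehat V_0)-m'(v)\to_p0$. With (13), this proves the second claim.

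(b) Let $\boldsymbol Y=(\Phi^{-1}(\varepsilon_j))_j\sim\mathcal N(\boldsymbol0,\boldsymbol\Omega)$ and write $L(b_v)=K(\boldsymbol Y)$. Then $\|\nabla K\|_2=O(D^{-1/2})$. The Hessian of $K$ is diagonal, with operator norm $O(D^{-1})$.

Each function $g\circ Q_j(\Phi(\cdot)|v)$ rises from 0 to 1 within a fixed bounded interval. So every coordinate of $\mathrm E\nabla K$ is at least a positive constant times $1/D$. Projection onto linear functions of $\boldsymbol Y$ gives

$$\mathrm{Var}\,K\ge(\mathrm E\nabla K)^\top\boldsymbol\Omega\,(\mathrm E\nabla K)\ge c'/D,\qquad c'>0.$$

By the second-order Poincaré inequality [4, Theorem 2.2], the total variation distance between $K(\boldsymbol Y)$ and a normal variable with the same mean and variance is at most

$$2\sqrt5\,\|\boldsymbol\Omega\|^{3/2}\,(\mathrm E\|\nabla K\|_2^4)^{1/4}\,(\mathrm E\|\nabla^2K\|^4)^{1/4}\big/\mathrm{Var}\,K.$$

This is $O(D^{-1/2})$. Since $\sigma^2(v)$ has exact order $1/D$, part (a) and Slutsky's theorem give (b). □

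### 9.6 Proof of Theorem 4

(a) Let $A\ge1$ bound the densities in $\mathcal H$, and put $\tau=\rho/(4A)$. Let $\xi$ have a smooth density on $\mathbb R$ that is positive exactly on $(-1,1)$. Take $W$, $\xi$ and $e_j\sim H_j$ mutually independent, and put

$$W_\tau=W+\tau\xi,\qquad Y_j=W+\tau\xi+e_j.$$

After probability integral transforms, $\boldsymbol Y$ has two representations of the form (1).

- Model $M$ has latent variable $W$ and residuals $\tau\xi+e_j$.
- Model $M^*$ has latent variable $W_\tau$ and residuals $e_j$.

By (3), $\rho_k(M^*)\le\sqrt{k/D}$. Conditioning on $\xi$ gives $\rho_k(M)\le\sqrt{k/D}+2A\tau\le\rho$.

Both sets of links have the form (9), so they are smooth links. They depend continuously on $(H_j,\tau)\in\mathcal H\times[0,1]$ in the topology of Assumption 1, for the following reasons.

- The residual and marginal cdfs, with all derivatives, are continuous in $(H_j,\tau)$ by dominated convergence.
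- For $\tau>0$, the density of $W_\tau$ is jointly smooth in $\tau$ and its argument, and is positive inside its support. As $\tau\to0$, it converges with all derivatives on compact subsets of the range of $W$.
- The global bounds on $\mathcal H$ allow $C(u,v)=\int_0^vF(u|v')\,dv'$ to be differentiated in $u$ under the integral.

Take $\mathcal C$ to be the compact set of all these links.

Let $y$, $w$ and $w^*$ be the medians of $Y_j$, $W$ and $W_\tau$. They are uniformly bounded. Then

$$C_j^*(\tfrac12,\tfrac12)-C_j(\tfrac12,\tfrac12)=\mathrm E\big[\{H_j(y-W_\tau)-H_j(y-w^*)\}\{1(W_\tau\le w^*)-1(W\le w)\}\big].$$

The integrand is nonnegative. If $w^*\ge w$, consider the event $\{w<W<w+\tau/4,\ \xi<-1/2\}$. Otherwise consider $\{w-\tau/4<W<w,\ \xi>1/2\}$. The chosen event has probability at least a positive constant times $\tau$. On it, the integrand is also at least a positive constant times $\tau$. This proves (a).

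(b) Let $W,\xi,e_1,\dots,e_D$ be independent standard normal variables. Use the same two representations with $\tau=D^{-1/2}$.

The residual correlation matrices are $(D\boldsymbol I+\boldsymbol1\boldsymbol1^\top)/(D+1)$ and $\boldsymbol I$, with eigenvalues in $[1/2,2]$. The loadings are $(2+1/D)^{-1/2}$ and $(1+1/D)^{1/2}(2+1/D)^{-1/2}$. They differ by at least $1/(5D)$.

For the observation of interest, let $W^*=W_\tau/\sqrt{1+1/D}$. Write

$$W=\sqrt{D/(D+1)}\,W^*+\zeta/\sqrt{D+1},$$

where $\zeta$ is standard normal and jointly independent of $W^*$ and all the data. The two latent values satisfy

$$V_0-V_0^*=\Phi(W)-\Phi(W^*)=D^{-1/2}\Phi'(W^*)\{\zeta+o_p(1)\}.$$

Put $A_D=(\widehat V_0-V_0^*)/\widehat\sigma$ and $S_D=D^{-1/2}\Phi'(W^*)/\widehat\sigma$. The pair $(A_D,S_D)$ is independent of $\zeta$, and

$$(\widehat V_0-V_0)/\widehat\sigma=A_D-S_D\{\zeta+o_p(1)\}.$$

Suppose both studentized errors converge to $\mathcal N(0,1)$. Then $S_D$ is tight. So is $1/S_D$, because $\widehat\sigma=O_p(D^{-1/2})$. Along a subsequence, $(A_D,S_D)\to_d(A_\infty,S_\infty)$ with $S_\infty>0$ almost surely.

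Both $A_\infty$ and $A_\infty-S_\infty\zeta$ would then be standard normal. But the second moment of the latter is $1+\mathrm ES_\infty^2>1$, a contradiction. □
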